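# The Rate-Distortion Region of the Gaussian Gray-Wyner System with Complementary or Degraded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quadratic Gaussian Gray-Wyner system whose decoders have side information. For vector sources and all positive distortions, we determine the whole rate-distortion region in two cases. In the first, there are any number of decoders, and each lacks its own block of the side information, which the encoder knows. With two decoders, this covers every jointly Gaussian side information known to the encoder. In the second, there are two decoders with degraded side information, which the encoder need not know. For scalar demands in the first case, we reduce the region to a minimization over one real parameter, and the function to be minimized is elementary when there are two decoders. As an application, in the symmetric two-decoder scalar system, an arbitrarily weak informative complementary side information raises Wyner's lossy common information to the entire sum rate.

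## I. Introduction

In the system of Gray and Wyner [1], an encoder serves two decoders through a common link and two private links. For a bivariate Gaussian source, Chen, Xu, Liu, Song and Hu [2] computed the minimum weighted sum of the three rates, called the rate-distortion (RD) function, assuming Gaussian auxiliary variables.

The system without side information is now well understood. Wyner's lossy common information (CI) was computed in [3], [4]. Sula and Gastpar [5] found the tradeoff between the common rate and the private sum rate. Yu [6] gave the whole bivariate region with a converse, and Stylianou *et al.* [7] characterized the region for a pair of Gaussian vectors. Zhou and Yu [8] recently obtained the second-order asymptotics.

Less is known when the decoders have different side information, since there is no general single-letter formula to evaluate. Timo *et al.* [9] gave inner and outer bounds for the lossless network. Benammar and Zaidi [10] solved a discrete case in which both decoders recover one component losslessly.

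The Gaussian results known to us remove at least one link. With the common link alone, the system is that of Heegard and Berger [11]. For that system, Perron *et al.* [12] treated degraded side information known to the encoder, Timo *et al.* [13] treated decoders that know each other's sources, and Unal and Wagner [14] solved several vector classes. Multistage coding was solved by Tian and Diggavi [15] for scalar sources, and by Xu *et al.* [16] for vector sources whose side information improves from stage to stage.

This paper keeps all the links. Its contributions are the following.

- Theorem 1 gives the RD region for vector sources at all distortions, with a converse for arbitrary codes. It covers any number of decoders with complementary side information, and two decoders with degraded side information.
- Theorem 2 evaluates the region for scalar demands and complementary side information. The problem of [2], [6] is the case of two decoders and no side information.
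- Corollary 1 determines Wyner's CI for the symmetric two-decoder case of Theorem 2.

Section II describes the model and Section III states the results. Sections IV and V prove the two theorems, and Section VI concludes.

## II. System Model and Problem Formulation

### A. Gray-Wyner Network with Side Information

Let $(S,Y_1,\dots,Y_m)$, $m\ge2$, be zero-mean jointly Gaussian vectors, drawn i.i.d. in time. Without loss of generality $S\sim\mathcal N(0,I)$. The encoder maps $S^n$ to messages $M_0,\dots,M_m$, where $M_i$ takes at most $e^{nR_i}$ values. Decoder $i$ observes $(M_0,M_i,Y_i^n)$ and estimates $X_i=\Gamma_iS$, where $\Gamma_i$ is an arbitrary matrix. Its distortion is $\frac1n\mathbb E\|X_i^n-\hat X_i^n\|^2$.

Fix $D_1,\dots,D_m>0$. The RD region $\mathcal R$ consists of the nonnegative $(R_0,\dots,R_m)$ such that, for every $\epsilon>0$, some code has rates at most $R_i+\epsilon$ and distortions at most $D_i+\epsilon$. It is closed and convex. The RD function is $R_{\boldsymbol\alpha}=\inf_{\mathcal R}\sum_{i=0}^m\alpha_iR_i$. Logarithms are natural, and sums without limits run over $1\le i\le m$.

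Write $K_i=\operatorname{Cov}(S|Y_i)$. We consider two conditions.

**(A) Complementary side information.** There is $T=(T_0,T_1,\dots,T_m)$ such that $Y_i$ consists of all blocks except $T_i$. The blocks $T_1,\dots,T_m$ are linear functions of $S$, and $\operatorname{Cov}(T_1,\dots,T_m|T_0)$ is nonsingular. Blocks may be empty, and $T_0$ need not be known to the encoder.

**(B) Degraded side information.** $m=2$ and $K_2\preceq K_1$.

For $m=2$, condition (A) holds whenever the encoder knows $Y_1$ and $Y_2$, that is, whenever both are linear functions of $S$. To see this, let $T_0$ be a basis of the intersection of the linear spans of the entries of $Y_1$ and of $Y_2$. Complete it by $T_2$ and by $T_1$ to bases of the two spans.

### B. Gaussian Test Channels

A test channel with matrix $A\succeq0$ is $U=A^{1/2}S+N$. Throughout, $N$ denotes fresh standard Gaussian noise. Any observation $HS+N$ is equivalent to the test channel with matrix $H^{\mathsf T}H$. For $K\succeq0$, define
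$$r(K,A)=\tfrac12\log\det(I+KA),\qquad K[A]=K(I+AK)^{-1}.$$
If $\operatorname{Cov}(S|Y)=K$, these equal $I(S;U|Y)$ and $\operatorname{Cov}(S|U,Y)$. The matrix $K[A]$ has the same range as $K$, and
$$K[A+B]=(K[A])[B],\qquad r(K,A+B)=r(K,A)+r(K[A],B).\tag{1}$$
The differentials in $A$ are $\mathrm dr=\frac12\operatorname{tr}(K[A]\,\mathrm dA)$ and $\mathrm dK[A]=-K[A]\,\mathrm dA\,K[A]$.

**Lemma 1.** For any side information, a nonnegative rate tuple belongs to $\mathcal R$ if there exist $A,B_1,\dots,B_m\succeq0$ and $c\ge0$ with
$$\operatorname{tr}\big(\Gamma_iK_i[A+B_i]\Gamma_i^{\mathsf T}\big)\le D_i\quad\text{for all }i,\tag{2}$$
$$R_0\ge c+\sum_i\Big[\big(r(K_i,A)-c\big)^++r(K_i[A],B_i)-R_i\Big]^+.\tag{3}$$

*Proof.* This is the standard scheme of [11], [9] with the nested binning of [15], carried over to Gaussian variables by the usual quantization [17]. Cover $S^n$ by a codeword of the test channel $U$ with matrix $A$, and superpose codewords of test channels $V_i$ with matrices $B_i$. Assign a random hash string to each $U$-codeword.

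Up to arbitrarily small excess rates, decoder $i$ recovers $U^n$ from a prefix of this string of rate $I(S;U|Y_i)=r(K_i,A)$. It then recovers $V_i^n$ from a bin index of rate $I(S;V_i|U,Y_i)=r(K_i[A],B_i)$, and (2) gives the distortion. Send the prefix of rate $c$ on the common link. Whatever else decoder $i$ needs goes on its private link, and any overflow goes on the common link. This gives (3). ∎

## III. Main Results and Analytical Expression of the RD Region

### A. The Region for Vector Sources

**Theorem 1.** Under (A) or (B), a nonnegative rate tuple belongs to $\mathcal R$ if and only if (2) and (3) hold for some $A,B_1,\dots,B_m\succeq0$ and $c\ge0$.

The converse is proved in Section IV without single-letterization. We regard the conditional entropy of $M_0$ as a function of the covariance left by a Gaussian observation. After a change of variable, its difference from the Gaussian value has a decreasing gradient, which we integrate along suitable segments.

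*Remark 1.* Let $m=2$ and $\max(\alpha_1,\alpha_2)\le\alpha_0\le\alpha_1+\alpha_2$, which includes the nontrivial weights of [2]. The best choice of $c$ is then $\min_i r(K_i,A)$. Hence, under (A) or (B),
$$R_{\boldsymbol\alpha}=\min_{A,B_i\text{ satisfying (2)}}\Big\{\sum_i\alpha_ir(K_i,A+B_i)-(\alpha_1+\alpha_2-\alpha_0)\min_ir(K_i,A)\Big\}.$$

### B. Analytical Expression for Scalar Demands

Assume (A), and let each $X_i$ be scalar. Put
$$Z_i=X_i-\mathbb E[X_i|T],\quad k_i=\operatorname{Var}Z_i,\quad\sigma_i^2=\operatorname{Var}(X_i|Y_i),\quad\eta_i=\sigma_i^2-k_i,$$
and assume $k_i>0$. Thus $\eta_i$ is the variance of $X_i$ that the missing block $T_i$ would explain.

Let $R_Z(q_1,\dots,q_m)$ be the ordinary RD function of the Gaussian vector $Z$ under individual distortions $q_i\le k_i$. It is attained by a Gaussian test channel. We set it to $+\infty$ if some $q_i\le0$. For $m=2$, write $\rho=|\operatorname{corr}(Z_1,Z_2)|$, $u_i=q_i/k_i$ and $\bar u_i=1-u_i$. Xiao and Luo [18] showed that
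$$R_Z=\begin{cases}\frac12\log\frac1{\min(u_1,u_2)},&\min_i\bar u_i\le\rho^2\max_i\bar u_i,\\[2pt] \frac12\log\frac{1-\rho^2}{u_1u_2},&\bar u_1\bar u_2\ge\rho^2,\\[2pt] \frac12\log\frac{1-\rho^2}{u_1u_2-(\rho-\sqrt{\bar u_1\bar u_2})^2},&\text{otherwise.}\end{cases}$$

Fix the private rates, let $d_i=D_ie^{2R_i}$, and let $x\ge0$. If $d_i\ge\sigma_i^2$, put $y_i=0$ and $q_i(x)=k_i$. Otherwise put
$$y_i'=\sqrt{\frac{\eta_i}{(k_i-d_i)^+}},\qquad y_i''=\sqrt{\frac{\eta_i\big(\sigma_i^2-d_i(1+x^2)\big)^+}{k_i\sigma_i^2}},\qquad\bar y_i=\sqrt{e^{2R_i}(1+x^2)-1},$$
with $y_i'=\infty$ if $d_i\ge k_i$, and define
$$\begin{aligned}g_i(y)&=\sqrt{\sigma_i^2(1+y^2)-d_i\big(1+\min(x,y)^2\big)}-y\sqrt{\eta_i},\\ y_i&=\min\{y_i',\ \bar y_i,\ \max(x,y_i'')\},\\ q_i(x)&=k_i-\big(g_i(y_i)^+\big)^2.\end{aligned}$$

**Theorem 2.** Assume (A), scalar demands and $k_i>0$ for all $i$. A nonnegative rate tuple belongs to $\mathcal R$ if and only if
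$$R_0\ge\min_{x\ge0}\Big\{\tfrac12\log(1+x^2)+R_Z\big(q_1(x),\dots,q_m(x)\big)\Big\}.\tag{4}$$

*Remark 2.* If every $\eta_i=0$, then $q_i(x)=\min(k_i,D_ie^{2R_i})$ and $x=0$ is optimal. For $m=2$ this is the region studied in [2], in the form of [6, Corollary 2]. In general, the first term of (4) pays for a linear combination of the blocks $T_i$. Each decoder cancels the blocks it knows, so this rate is spent once and serves all decoders.

### C. Wyner's Common Information

For $m=2$, let $R_{\rm sum}$ be the minimum of $R_0+R_1+R_2$ over $\mathcal R$. Following [3], [4], let $C_W$ be the least $R_0$ among the minimizers. For two sources of variance $k$ and correlation $0\le\rho<1$ without side information, those papers give
$$C_W=\tfrac12\log\tfrac{1+\rho}{1-\rho}\qquad\text{when }D_1,D_2\le k(1-\rho).$$

**Corollary 1.** In the setting of Theorem 2, let $m=2$, $k_1=k_2=k$, $\eta_1=\eta_2=\eta>0$ and $D_1=D_2=D$. Then $(R_{\rm sum},0,0)$ is the only point of $\mathcal R$ with minimum sum rate. In particular,
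$$C_W=R_{\rm sum}\ge\tfrac12\log\tfrac{k+\eta}{D}.$$

So, for $\rho<1$ and small $D$, the CI is discontinuous at $\eta=0$. The proof is in Section V-C.

## IV. Proof of Theorem 1

By Lemma 1, only the converse remains.

### A. Inequalities for an Arbitrary Code

Fix a code of length $n$ with rates $R_i'$ and distortions $D_i'$. For $0\preceq L\preceq I$, take any $Y$ jointly Gaussian with $S$ such that $\operatorname{Cov}(S|Y)=L$, and set
$$\mathsf H(L)=\tfrac1nH(M_0|Y^n).$$
This depends only on $L$, because $\mathbb E[S|Y]$ is a sufficient statistic.

Fix $A\succeq0$, and let $\mathcal I=\{C:0\preceq C\preceq(I+A)^{-1}\}$. The map $L\mapsto L[A]$ is a homeomorphism from $\{0\preceq L\preceq I\}$ onto $\mathcal I$, and it preserves order in both directions. Indeed, on the interior it is $L\mapsto(L^{-1}+A)^{-1}$, and both it and its inverse $C\mapsto C(I-AC)^{-1}$ are continuous up to the boundary. Define $f$ on $\mathcal I$ by
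$$f(L[A])=\mathsf H(L)-r(L,A).$$

**Lemma 2.** The function $f$ is continuous and $f(0)=0$. In the interior of $\mathcal I$ it has a locally bounded gradient $F$, with two properties:

1. $F(C)\succeq F(C')$ whenever $C\preceq C'$.
2. $\operatorname{tr}(F(C)\Psi)\ge0$ whenever $\Psi\succeq0$ and $A\Psi=0$.

For the private links, let $\hat E_i=\frac1n\sum_{\ell=1}^n\mathbb E\operatorname{Cov}(S_\ell|M_0,M_i,Y_i^n)$. Then $\hat E_i\preceq K_i$ and $\operatorname{tr}(\Gamma_i\hat E_i\Gamma_i^{\mathsf T})\le D_i'$. A dagger denotes the pseudoinverse.

**Lemma 3.** Let $A'\succeq0$, $E=K_i[A']$ and $0\preceq L\preceq K_i$. Then
$$R_i'\ge\mathsf H(L)-\mathsf H(K_i)+r(K_i,A')-r(L,A')-\tfrac12\operatorname{tr}\big(E^\dagger(E-L[A'])E^\dagger(\hat E_i-E)\big).$$

These two lemmas are proved in Appendices A and B. The next one is the extremal inequality on which the converse rests.

**Lemma 4.** Let $0\le\gamma_i\le\alpha_i$ and $\gamma=\sum_i\gamma_i$. Let $C_i,Q_i,Q_0\in\mathcal I$ with $Q_0\preceq Q_i$. Suppose that symmetric matrices $\Theta_i$ satisfy
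$$\sum_i\Theta_i=\gamma Q_0,\qquad\Theta_i\preceq\alpha_iQ_0,\qquad\Psi_i:=\alpha_iC_i-\gamma_i(Q_i-Q_0)-\Theta_i\succeq0,\tag{5}$$
and that $A\Psi_i=0$ for all $i$. Then $\sum_i\alpha_if(C_i)\ge\sum_i\gamma_if(Q_i)$.

*Proof.* By continuity, it suffices to treat the function $f((1-\epsilon)C+\epsilon C^\circ)-f(\epsilon C^\circ)$, where $C^\circ=\frac12(I+A)^{-1}$. We may therefore assume that the gradient properties of Lemma 2 hold on all of $\mathcal I$.

Put $\bar F=\int_0^1F(tQ_0)\,\mathrm dt$, so that $\operatorname{tr}(\bar FQ_0)=f(Q_0)$. Let $Q_i'=Q_0+(\gamma_i/\alpha_i)(Q_i-Q_0)$, with $Q_i'=Q_0$ if $\alpha_i=0$. Then
$$\alpha_i(Q_i'-C_i)=(\alpha_iQ_0-\Theta_i)-\Psi_i,\qquad(1-t)C_i+tQ_i'\succeq tQ_0.$$
Integrate along the segment from $C_i$ to $Q_i'$. Apply property 2 to $\Psi_i$, and property 1 against the matrix $\alpha_iQ_0-\Theta_i\succeq0$. This gives
$$\alpha_i\big[f(Q_i')-f(C_i)\big]\le\operatorname{tr}\big(\bar F(\alpha_iQ_0-\Theta_i)\big)=\alpha_if(Q_0)-\operatorname{tr}(\bar F\Theta_i).$$
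By property 1, $f$ is concave on the segment from $Q_0$ to $Q_i$. Hence $\alpha_i[f(Q_i')-f(Q_0)]\ge\gamma_i[f(Q_i)-f(Q_0)]$, and so
$$\alpha_if(C_i)\ge\gamma_i\big[f(Q_i)-f(Q_0)\big]+\operatorname{tr}(\bar F\Theta_i).$$
Sum over $i$ and use $\sum_i\operatorname{tr}(\bar F\Theta_i)=\gamma f(Q_0)$. ∎

### B. Optimality Conditions

Fix $(R_0,\dots,R_m)\in\mathcal R$. For $A,B_i\succeq0$ and real $c$, let $\phi$ be the maximum of the numbers $\frac12\big(\operatorname{tr}(\Gamma_iK_i[A+B_i]\Gamma_i^{\mathsf T})-D_i\big)$ and of
$$c-R_0+\sum_i\Big[r(K_i,A+B_i)-\min\{c,r(K_i,A)\}-R_i\Big]^+.\tag{6}$$
By (1), expression (6) is the right side of (3) minus $R_0$.

It suffices to prove $\min\phi\le0$, because a negative $c$ can then be replaced by $0$. Indeed, if all brackets vanish at $c=0$, then (6) equals $-R_0\le0$ there. If some bracket is positive at $c=0$, raising $c$ to $0$ does not increase (6).

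The minimum exists. Without changing $\phi$, we may compress $B_i$ to the range of $K_i$, and $A$ to the range of $\sum_iK_i$. Up to additive constants, (6) dominates $c$, $-(m-1)c$ and each $r(K_i,A+B_i)$. The sublevel sets are therefore compact.

Fix a minimizer. Since $\phi$ is a maximum of finitely many smooth functions, some convex combination $\mathcal L$ of the active ones has nonnegative derivative in every feasible direction. It has the form
$$\begin{aligned}\mathcal L={}&\alpha_0(c-R_0)+\sum_i\Big[\alpha_i\big(r(K_i,A+B_i)-R_i\big)-\theta_ic-\gamma_ir(K_i,A)\Big]\\&+\tfrac12\sum_i\Big[\operatorname{tr}\big(\Lambda_iK_i[A+B_i]\big)-\beta_iD_i\Big],\end{aligned}$$
where $\theta_i,\gamma_i,\beta_i\ge0$, $\alpha_i=\theta_i+\gamma_i\le\alpha_0$ and $\Lambda_i=\beta_i\Gamma_i^{\mathsf T}\Gamma_i$. At the minimizer, $\mathcal L=\min\phi$.

Write $Q_i=K_i[A]$ and $E_i=K_i[A+B_i]$. The condition in $c$ is $\sum_i\theta_i=\alpha_0$. The condition in $B_i$ says that $\alpha_iE_i-E_i\Lambda_iE_i$ is positive semidefinite and annihilates $B_i$. If $\alpha_i=0$, this matrix must be zero, and we put $C_i=0$. In every case we obtain $C_i$ with
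$$\alpha_i(E_i-C_i)=E_i\Lambda_iE_i,\qquad0\preceq C_i\preceq E_i\preceq Q_i,\qquad C_iB_i=0.\tag{7}$$
The condition in $A$ is
$$\Psi:=\sum_i(\alpha_iC_i-\gamma_iQ_i)\succeq0,\qquad A\Psi=0.\tag{8}$$

### C. Construction of the Matrices in Lemma 4

We now find $Q_0$ and $\Theta_i$ satisfying (5). The condition $A\Psi_i=0$ then follows from (8), since the $\Psi_i$ are positive semidefinite and sum to $\Psi$. This is the only step that uses (A) or (B).

*Case (B).* Take $Q_0=Q_2\preceq Q_1$, $\Theta_2=\alpha_2C_2$ and $\Theta_1=\gamma Q_2-\alpha_2C_2$. Then $\Psi_2=0$, $\Psi_1=\Psi$ and $\Theta_2\preceq\alpha_2Q_0$. Also $\gamma_2\le\alpha_0-\theta_2=\theta_1$, so $\gamma\le\alpha_1$ and $\Theta_1\preceq\alpha_1Q_0$.

*Case (A).* Take $K_0=\operatorname{Cov}(S|T)$ and $Q_0=K_0[A]\preceq Q_i$. Regard $T_1,\dots,T_m$ as linear maps on the range of $\operatorname{Cov}(S|T_0)$. By (A), they are jointly surjective. The range $\mathcal V_0$ of $Q_0$ is their common kernel, and the range $\mathcal V_i$ of $Q_i$ is the common kernel of the $T_j$ with $j\ne i$. Thus $\dim\mathcal V_i=\dim\mathcal V_0+\dim T_i$.

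Let $\mathcal W_i$ be the range of $Q_i-Q_0$, so that $\mathcal V_i=\mathcal V_0+\mathcal W_i$. Since $Q_0$ arises from $Q_i$ by conditioning on $T_i$, we have $\dim\mathcal W_i\le\dim T_i$. Hence $\mathcal V_i=\mathcal V_0\oplus\mathcal W_i$. Applying the maps $T_i$ shows that the sum $\mathcal V_0\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_m$ is direct. We write matrices in block form in coordinates adapted to it.

The matrix $P_i=\alpha_iC_i-\gamma_i(Q_i-Q_0)$ has range in $\mathcal V_i$, and $\Psi=\sum_iP_i-\gamma Q_0$. So the $(\mathcal W_i,\mathcal W_j)$ block of $\Psi$ vanishes for $i\ne j$, and $\Psi$ and $P_i$ have the same $\mathcal W_i$ rows. We split $\Psi$ by the standard decomposition for such a pattern [19]. Put
$$\Psi_i=\Psi_{\cdot i}\,\Psi_{ii}^\dagger\,\Psi_{i\cdot}\succeq0,$$
where the subscripts on the right select the block $\mathcal W_i$. This matrix has range in $\mathcal V_i$ and the same $\mathcal W_i$ rows as $\Psi$. The remainder $\Psi-\sum_i\Psi_i$ is a Schur complement, so it is positive semidefinite with range in $\mathcal V_0$. Add it to $\Psi_1$.

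Now $\Theta_i=P_i-\Psi_i$ has range in $\mathcal V_0$, and $\sum_i\Theta_i=\gamma Q_0$. Moreover $\Theta_i\preceq\alpha_iC_i\preceq\alpha_iQ_i$. Taking the $\mathcal V_0$ block of this inequality gives $\Theta_i\preceq\alpha_iQ_0$. This proves (5).

### D. Completion of the Converse

Since $0\preceq C_i\preceq K_i[A]$, there is $L_i$ with $0\preceq L_i\preceq K_i$ and $L_i[A]=C_i$. Choosing a better observation from the optimality conditions in this way follows the enhancement idea of [20]. By (1) and $C_iB_i=0$,
$$L_i[A+B_i]=C_i,\qquad r(L_i,A+B_i)=r(L_i,A).$$

Take any code. Apply Lemma 3 with $L=L_i$ and $A'=A+B_i$, and multiply by $\alpha_i$. The range of $\hat E_i-E_i$ lies in that of $E_i$, so by (7) the trace term becomes $\frac12\operatorname{tr}(\Lambda_i(\hat E_i-E_i))$. Therefore
$$\alpha_iR_i'+\tfrac12\beta_iD_i'\ge\alpha_i\big[f(C_i)-\mathsf H(K_i)+r(K_i,A+B_i)\big]+\tfrac12\operatorname{tr}(\Lambda_iE_i).$$
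Also $R_0'\ge\mathsf H(K_i)$ for each $i$, so $\alpha_0R_0'\ge\sum_i\theta_i\mathsf H(K_i)$. Adding these inequalities and using $\mathsf H(K_i)=f(Q_i)+r(K_i,A)$ gives
$$\begin{aligned}\sum_{i=0}^m\alpha_iR_i'+\tfrac12\sum_i\beta_iD_i'\ge{}&\sum_i\Big[\alpha_ir(K_i,A+B_i)-\gamma_ir(K_i,A)+\tfrac12\operatorname{tr}(\Lambda_iE_i)\Big]\\&+\sum_i\big[\alpha_if(C_i)-\gamma_if(Q_i)\big].\end{aligned}$$
The last sum is nonnegative by Lemma 4. The multipliers and the first sum on the right do not depend on the code. Taking $R_i'\le R_i+\epsilon$, $D_i'\le D_i+\epsilon$ and $\epsilon\to0$ yields $\min\phi=\mathcal L\le0$. ∎

## V. Proof of Theorem 2

Write $\tau(y)=\frac12\log(1+y^2)$. For $q\le k_i$ and $y\ge0$, define
$$v_i(q,y)=\sigma_i^2-\frac{(\sqrt{k_i-q}+y\sqrt{\eta_i})^2}{1+y^2}=q+\frac{(\sqrt{\eta_i}-y\sqrt{k_i-q})^2}{1+y^2},$$
which is nondecreasing in $q$. For a test channel $U$ with matrix $A$, the chain rule gives
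$$r(K_i,A)=I(S;U|T)+I(T_i;U|Y_i).\tag{9}$$
Since $X_i$ is scalar, the least value of $r(K_i[A],B_i)$ subject to (2) is $\frac12\log^+\big(\operatorname{Var}(X_i|U,Y_i)/D_i\big)$.

**Lemma 5.**

(a) Let $U$ be a test channel and $q=\operatorname{Var}(X_i|U,T)$. There is $y\ge0$ such that $\tau(y)\le I(T_i;U|Y_i)$ and $v_i(q,y)\le\operatorname{Var}(X_i|U,Y_i)$.

(b) Let $U_0$ be a test channel for $Z$ and $q_i=\operatorname{Var}(Z_i|U_0)$. Let $y_i\ge0$ be arbitrary, except that $y_i=0$ if $\eta_i=0$. Some test channel $U$ satisfies $I(S;U|T)=I(Z;U_0)$ and, for all $i$,
$$\operatorname{Var}(X_i|U,T)=q_i,\qquad I(T_i;U|Y_i)=\tau(y_i),\qquad\operatorname{Var}(X_i|U,Y_i)=v_i(q_i,y_i).$$

The proof is in Appendix C.

### A. Determination of the Parameters

For fixed $x$, consider the condition
$$\big(\tau(y)-\tau(x)\big)^++\tfrac12\log^+\frac{v_i(q,y)}{D_i}\le R_i.\tag{10}$$
We claim that $q_i(x)$ is the largest $q\le k_i$ for which (10) has a solution $y\ge0$, and that the $y_i$ of Section III-B is then a solution.

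This is clear if $d_i\ge\sigma_i^2$. Otherwise, (10) is equivalent to the two inequalities $y\le\bar y_i$ and $\sqrt{k_i-q}\ge g_i(y)$. Differentiation shows the following.

- On $[0,x]$, the function $g_i$ decreases where $y<y_i'$ and increases where $y>y_i'$.
- On $[x,\infty)$, it decreases where $y<y_i''$ and increases where $y>y_i''$.

Since $y_i''\le\sqrt{\eta_i/k_i}\le y_i'$ and $\bar y_i\ge x$, the minimum of $g_i$ on $[0,\bar y_i]$ is at $y_i$. This proves the claim.

### B. Solution of the RD Region

*Achievability.* Take $x$ with all $q_i(x)>0$. Apply Lemma 5(b) with the numbers $y_i$ and a channel $U_0$ attaining $R_Z(q_1(x),\dots,q_m(x))$. Put $c=\tau(x)+I(Z;U_0)$, and choose each $B_i$ optimally. By (9) and (10), all brackets in (3) vanish. So $R_0=c$ is achievable.

*Converse.* Take $A,B_i,c$ from Theorem 1. We may assume $c\ge r(K_0,A)$. Otherwise, shrink $A$ by a scalar factor until equality holds, keeping each $A+B_i$ fixed. This leaves (2) and (6) unchanged, because $r(K_i,\cdot)\ge r(K_0,\cdot)$.

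Let $U$ have matrix $A$. Put $s_i=r(K_i[A],B_i)$, let $\delta_i$ be the $i$th summand in (3), and put $\mu_i=\min(s_i,\delta_i)$. Choose $\lambda_i\in[0,1]$ with $r(K_i[A],\lambda_iB_i)=\mu_i$. Let $U_i$ consist of $U$ and a further test channel with matrix $\lambda_iB_i$. By (1) and (2),
$$\operatorname{Var}(X_i|U_i,Y_i)\le D_ie^{2(s_i-\mu_i)}.\tag{11}$$
Both terms in (9) grow when $U$ is replaced by $U_i$. Hence $a_i=I(S;U_i|T)-I(S;U|T)$ lies in $[0,\mu_i]$, and we can define $x\ge0$ by
$$\tau(x)=c-I(S;U|T)+\sum_i(\delta_i-a_i).$$
By (9) and the definition of $\delta_i$,
$$I(T_i;U_i|Y_i)-\tau(x)\le r(K_i,A)+\mu_i-c-\delta_i\le R_i-s_i+\mu_i.$$
The right side is nonnegative, since $\delta_i\ge s_i-R_i$ and $R_i\ge0$. Together with (11) and Lemma 5(a), this shows that $\tilde q_i=\operatorname{Var}(X_i|U_i,T)$ satisfies (10) for some $y$. Hence $\tilde q_i\le q_i(x)$.

The added observations are independent given $S$, so
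$$R_Z(\tilde q_1,\dots,\tilde q_m)\le I(S;U_1,\dots,U_m|T)\le I(S;U|T)+\sum_ia_i.$$
Therefore $\tau(x)+R_Z(q_1(x),\dots,q_m(x))\le c+\sum_i\delta_i\le R_0$. Applying this to the least achievable $R_0$ also shows that the minimum in (4) is attained. ∎

### C. Proof of Corollary 1

Write $v=v_1=v_2$. For $0<q\le k$ and $y\ge0$, put
$$\Phi(q,y)=R_Z(q,q)+\tau(y)+\log^+\big(v(q,y)/D\big).$$
Lemmas 1 and 5(b) give $\Phi\ge R_{\rm sum}$.

The region is convex, and by Theorem 2 it is symmetric in $R_1,R_2$. So it suffices to exclude a minimizer $(R_0,R,R)$ with $R>0$. For such a point, Theorem 2 gives $x,q,y$ satisfying (10), with $R_0=\tau(x)+R_Z(q,q)$. Then
$$R_{\rm sum}=R_0+2R\ge\Phi(q,y)+\big(\tau(y)-\tau(x)\big)^+.$$
It follows that $(q,y)$ minimizes $\Phi$, the last term is zero, and (10) is tight. Thus $w:=v(q,y)=De^{2R}>D$.

If $y\sqrt{k-q}\ge\sqrt\eta$, then $y>0$ and $\partial_yv\ge0$. This would give $\partial_y\Phi>0$, which is impossible at a minimum. Hence $y\sqrt{k-q}<\sqrt\eta$, and so $w>q$.

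Take $U$ from Lemma 5(b) with $q_1=q$ and $y_1=y$. Adjoin the observation $\sqrt\kappa X_1+N$, where $\kappa=1/D-1/w$. The two conditional variances $w$ and $q$ become $D$ and $q^*=q/(1+\kappa q)$. The information $I(T_1;U|Y_1)$ grows by
$$b=\tfrac12\log\frac{1+\kappa w}{1+\kappa q}>0.$$
Lemma 5(a) now gives $y^*$ with $\tau(y^*)\le\tau(y)+b$ and $v(q^*,y^*)\le D$. Refining $Z_1$ and $Z_2$ separately shows that $R_Z(q^*,q^*)\le R_Z(q,q)+\log(1+\kappa q)$. Since $\log(w/D)=\log(1+\kappa q)+2b$, we obtain $\Phi(q^*,y^*)\le\Phi(q,y)-b$, a contradiction.

Finally, the stated lower bound on $R_{\rm sum}$ is the conditional RD bound for decoder 1. ∎

## VI. Conclusion

One common Gaussian description and one refinement per decoder attain the whole RD region for complementary side information with any number of decoders, and for degraded side information with two. For scalar demands in the complementary case, the region reduces to the one-parameter formula (4). We make no optimality claim outside (A) and (B). In particular, general nondegraded side information unknown to the encoder is not covered.

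## Appendix A: Proof of Lemma 2

Write $S=(I-L)^{1/2}G+L^{1/2}G'$, with $G,G'$ independent and standard. As a function of $(G^n,G'^n)$, the indicator of each value of $M_0$ is continuous in $L$ in mean square. To see this, approximate it by bounded continuous functions of $S^n$, whose law does not depend on $L$. Its conditional expectation given $G^n$ is then also continuous in mean square. Since $M_0$ takes finitely many values, $\mathsf H$ and $f$ are continuous. Also $f(0)=\mathsf H(0)=0$.

For $0\prec L\prec I$, take $Y=(L^{-1}-I)^{1/2}S+N$ and put $\hat E_L=\frac1n\sum_{\ell=1}^n\mathbb E\operatorname{Cov}(S_\ell|M_0,Y^n)$. Then
$$\mathsf H(L)=\tfrac1nH(M_0)+\tfrac12\log\det L+\tfrac1nI(S^n;Y^n|M_0).$$
We use the real form of the identity of Palomar and Verdú [21]: if $X$ has finite second moments, then $\nabla_HI(X;HX+N)=H\,\mathbb E\operatorname{Cov}(X|HX+N)$. Apply it conditionally on each value of $M_0$. With $C=L[A]$, we get
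$$\mathrm d\mathsf H=\tfrac12\operatorname{tr}\big((\hat E_L-L)\,\mathrm d(L^{-1})\big),\qquad\mathrm dr(L,A)=\tfrac12\operatorname{tr}\big((C-L)\,\mathrm d(L^{-1})\big).$$
Since $C^{-1}=L^{-1}+A$, it follows that
$$2F(C)=C^{-1}-C^{-1}\hat E_LC^{-1}.$$
Because $0\preceq\hat E_L\preceq L$, this gradient is locally bounded and $2F(C)\succeq-A-ALA$. Property 2 follows.

Property 1 is a linearized form of the variance-drop lemma used in [14], [16]. Let $C\preceq C'=L'[A]$ and $J=C^{-1}-C'^{-1}\succeq0$. Adjoining $O=J^{1/2}S+N$ to an observation with conditional covariance $L'$ produces one with conditional covariance $L$. Let $\hat S_\ell$ be the conditional mean of $S_\ell$ given $M_0$ and the former observation sequence. The estimator $C(C'^{-1}\hat S_\ell+J^{1/2}O_\ell)$ has error
$$C\big(C'^{-1}(S_\ell-\hat S_\ell)-J^{1/2}N_\ell\big).$$
Hence $C^{-1}\hat E_LC^{-1}\preceq C'^{-1}\hat E_{L'}C'^{-1}+J$, which is $F(C)\succeq F(C')$. ∎

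## Appendix B: Proof of Lemma 3

Both sides are continuous in $L$, so we may assume that $L$ has the same range as $K=K_i$. Work on that range. Put $J=L^{-1}-K^{-1}$ and $O=J^{1/2}S+N$, so that $K[J]=L$. Then
$$nR_i'\ge I(O^n;M_i|M_0,Y_i^n)=I(O^n;M_0,M_i|Y_i^n)-n\big(\mathsf H(K)-\mathsf H(L)\big).$$
The Gaussian maximum-entropy bound and the concavity of $\log\det$ give
$$\tfrac1nI(O^n;M_0,M_i|Y_i^n)\ge r(K,J)-r(\hat E_i,J),$$
$$r(\hat E_i,J)\le r(E,J)+\tfrac12\operatorname{tr}\big(J(I+EJ)^{-1}(\hat E_i-E)\big).$$
By (1), we have $r(K,J)-r(E,J)=r(K,A')-r(L,A')$ and $E[J]=L[A']$. Finally, $J(I+EJ)^{-1}=E^{-1}(E-E[J])E^{-1}$. Substituting these identities gives the lemma. ∎

## Appendix C: Proof of Lemma 5

(a) If $\mathbb E[X_i|U,Y_i]-\mathbb E[X_i|Y_i]$ vanishes, take $y=0$. Otherwise, normalize it to a unit-variance variable $W$. Then $W$ is independent of $Y_i$, and
$$\operatorname{Var}(X_i|U,Y_i)=\sigma_i^2-\operatorname{Cov}(X_i,W)^2.$$
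Split $W=W'+W''$ with $W'=\mathbb E[W|T]$, and define $y$ by $\operatorname{Var}W''=1/(1+y^2)$. Then $\tau(y)=I(T_i;W|Y_i)\le I(T_i;U|Y_i)$. By the Cauchy-Schwarz inequality,
$$\begin{aligned}0\le\operatorname{Cov}(X_i,W)&=\operatorname{Cov}\big(\mathbb E[X_i|T]-\mathbb E[X_i|Y_i],\,W'\big)+\operatorname{Cov}\big(\mathbb E[X_i|U,T]-\mathbb E[X_i|T],\,W''\big)\\&\le\frac{y\sqrt{\eta_i}+\sqrt{k_i-q}}{\sqrt{1+y^2}}.\end{aligned}$$
This proves (a).

(b) We describe the innovation $Z$ shifted by side information, in the spirit of [12]. Append a pure-noise coordinate to $U_0$. For each $i$ there is then a unit-variance linear function $W_i$ of $U_0$ with $\mathbb E[Z_i|U_0]=\sqrt{k_i-q_i}\,W_i$.

Put $G_i=(\mathbb E[X_i|T]-\mathbb E[X_i|Y_i])/\sqrt{\eta_i}$, or $G_i=0$ if $\eta_i=0$. Write $G_i$ as a linear function $G_i'$ of $T_i$ plus a linear function of $Y_i$, and set
$$U=U_0+\sum_iy_i\operatorname{Cov}(U_0,W_i)\,G_i'.$$
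Deleting the terms in $T_0$ makes $U$ a test channel for $S$. It changes none of the required quantities, since they are all conditioned on $T_0$.

Given $T$, the variable $U$ is equivalent to $U_0$, and $(Z,U_0)$ is independent of $T$. This gives the values of $I(S;U|T)$ and $\operatorname{Var}(X_i|U,T)$.

Given $Y_i$, every $G_j'$ with $j\ne i$ is known. So $U$ is equivalent to the pair
$$\big(W_i+y_iG_i,\ \ U_0-\operatorname{Cov}(U_0,W_i)W_i\big).$$
The second entry is independent of $(Z_i,W_i,T)$. The first is independent of $Y_i$ and has variance $1+y_i^2$. Its conditional variance given $T$ is $1$, and its covariance with $X_i$ is $\sqrt{k_i-q_i}+y_i\sqrt{\eta_i}$. The remaining two identities follow. ∎
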